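# Achieving Optimal Private Regret in the Adversarial Linear Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine the price of differential privacy in linear bandits when the adversary reacts to the actions played. In dimension $d$, with horizon $T$ and privacy level $\epsilon\le 1$, the minimax pseudo-regret is

$$d\sqrt T+\min\Big\{\frac{d^{3/2}T^{1/4}}{\epsilon},\; d^{3/4}\sqrt{\frac T\epsilon}\Big\}$$

up to logarithmic factors, provided $\epsilon T\ge d^{7/2}$. Earlier methods give $\mathrm{poly}(d)\sqrt T/\epsilon$. Our upper bound holds for every action set under pure differential privacy. Our lower bound holds on the ball and the cube, even under approximate differential privacy. The algorithm updates exponential weights rarely and recovers the cost of the delay by biasing its own exploration. The optimal dependence on $d$ comes from a recent estimate in convex geometry.

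## 1 Introduction

We study the adversarial linear bandit. In each of $T$ rounds an agent picks an action from a set in $\mathbb R^d$ and sees only the gain of that action. The gain is an affine function of the action, chosen by an adversary. The model contains the multi-armed bandit, as well as routing and ranking problems with exponentially many actions. Without privacy, its minimax regret is $\tilde\Theta(d\sqrt T)$ (Dani, Hayes, and Kakade 2007; Bubeck, Cesa-Bianchi, and Kakade 2012; Shamir 2015).

When each gain is one person's response, the later actions can disclose it. Differential privacy limits this disclosure. If the actions are visible enough to threaten privacy, the environment may also react to them, so the natural opponent is an adaptive adversary.

Private adversarial bandits were first studied by Thakurta and Smith (2013). Tossou and Dimitrakakis (2017) obtained regret $\tilde O(\sqrt{KT}/\epsilon)$ for $K$ arms by adding Laplace noise to each gain. They also proposed using the randomness of the actions as a source of privacy. Agarwal and Singh (2017) obtained $\mathrm{poly}(d)\,\tilde O(\sqrt T/\epsilon)$ for linear bandits, and asked whether privacy must multiply the leading term. Asi, Raman, and Talwar (2025) reached $O(\sqrt{KT/\epsilon})$ for $K$ arms by holding each arm for $1/\epsilon$ rounds; see also Chen et al. (2026). That guarantee needs an oblivious adversary, and they left the adaptive case open.

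More is known with full information. Against oblivious adversaries, the experts problem has rate $\tilde\Theta(\sqrt T+1/\epsilon)$ (Asi et al. 2026). Adaptive adversaries are known to be harder (Asi et al. 2023), but the proof uses at least $2T$ experts. With that many arms, a bandit has linear regret even without privacy.

In this work we show that the rate against adaptive adversaries is

$$\Psi(d,T,\epsilon)=d\sqrt T+\min\Big\{\frac{d^{3/2}T^{1/4}}{\epsilon},\; d^{3/4}\sqrt{\frac T\epsilon}\Big\}.\tag{1.1}$$

We prove the lower bound $\Omega(\min\{T,\Psi\})$ for all $d$, $T$ and $\epsilon\le1$. We prove the upper bound $\tilde O(\Psi)$ for every action set when $\epsilon T\ge d^{7/2}$. For $T\ge d^4$ this gives three regimes.

| Privacy level | Minimax regret, up to logarithms |
|---|---|
| $d^{1/2}T^{-1/4}\le\epsilon\le1$ | $d\sqrt T$ |
| $d^{3/2}T^{-1/2}\le\epsilon\le d^{1/2}T^{-1/4}$ | $d^{3/2}T^{1/4}/\epsilon$ |
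| $d^{7/2}T^{-1}\le\epsilon\le d^{3/2}T^{-1/2}$ | $d^{3/4}\sqrt{T/\epsilon}$ |

Thus the non-private rate is attainable with a total privacy loss that tends to zero polynomially in $T$. Below the first threshold, privacy has a cost polynomial in $T$, even in dimension one. Pure and approximate privacy have the same rate.

Section 2 fixes the model and recalls the tools we use. Section 3 presents the algorithm and its two privacy mechanisms. Section 4 constructs the adversary that proves the lower bound.

## 2 Preliminaries

### 2.1 The Linear Bandit problem

Let $\mathcal A\subset\mathbb R^d$ be compact, with convex hull $\mathcal K$. After passing to the affine hull, we may assume that $\mathcal K$ has nonempty interior.

An *adversary* is a sequence of measurable maps. The $t$-th map sends the past actions $I_{1:t-1}$ to an affine function $g_t:\mathcal K\to[0,1]$. The adversary is *oblivious* if these maps are constant. In round $t$ the agent draws $I_t\in\mathcal A$ using its past actions and observations, and then observes $g_t(I_t)$. The $K$-armed bandit is the case where $\mathcal A$ is the vertex set of a simplex and $d=K-1$.

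**Regret.** We use the worst-case pseudo-regret

$$\mathcal R=\sup_{\text{adversaries}}\;\max_{u\in\mathcal A}\;\mathbb E\sum_{t=1}^T\big(g_t(u)-g_t(I_t)\big).$$

For an oblivious adversary, this is the expected regret against the best action in hindsight.

**Exponential weights.** For $\theta\in\mathbb R^d$, let $p_\theta$ be the density on $\mathcal K$ proportional to $e^{\langle\theta,x\rangle}$. Write $\mu(\theta)$ and $\Sigma(\theta)$ for its mean and covariance, and set

$$F(\theta)=\ln\frac1{\operatorname{vol}\mathcal K}\int_{\mathcal K}e^{\langle\theta,x\rangle}dx .$$

Bubeck and Eldan (2015) proved that $F$ is self-concordant and that its conjugate is a self-concordant barrier for $\mathcal K$. We use two standard consequences:

$$F(\theta+h)\le F(\theta)+\langle h,\mu(\theta)\rangle+h^\top\Sigma(\theta)h\qquad\text{if }h^\top\Sigma(\theta)h\le\tfrac14,\tag{2.1}$$

$$\mu(\theta)+\Sigma(\theta)^{1/2}z\in\mathcal K\qquad\text{if }|z|\le1 .\tag{2.2}$$

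For $u\in\mathcal K$ put $u'=(1-1/T)u+\mu(0)/T$. Restricting the integral to $(1-1/T)u+\mathcal K/T$ and applying Jensen's inequality gives

$$F(\theta)\ge\langle\theta,u'\rangle-d\ln T .\tag{2.3}$$

**The M-estimate.** For a convex body $\mathcal L$ with $0$ in its interior, let $\|z\|_{\mathcal L}=\inf\{r>0:z\in r\mathcal L\}$. The body need not be symmetric. We use the following result, written here in affine-invariant form.

**Theorem 2.1** (Bizeul and Klartag 2025). *There are universal constants $C,c_0$ with the following property. Let the uniform distribution on a convex body $\mathcal L\subset\mathbb R^m$ have mean $x_0$ and covariance $A$, and let $\gamma$ be a standard Gaussian vector. Then*

$$\mathbb E\|A^{1/2}\gamma\|_{\mathcal L-x_0}\le C\ln^{c_0}(2m).$$

### 2.2 Differential Privacy

Two adversaries are *neighbours* if their maps agree in all rounds but one. The following is the adaptive definition of Asi et al. (2023).

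**Definition 2.1.** A bandit algorithm is $(\epsilon,\delta)$-differentially private if, for all neighbouring adversaries $g,g'$ and all measurable $E\subseteq\mathcal A^T$,

$$\mathbb P_g(I_{1:T}\in E)\le e^\epsilon\,\mathbb P_{g'}(I_{1:T}\in E)+\delta .$$

When $\delta=0$ we call it $\epsilon$-differentially private.

**Notation.** Throughout, $0<\epsilon\le1$, $T\ge2$ and $H=\lceil\log_2T\rceil+1$. The Euclidean norm is $|\cdot|$, and $\mathrm{Lap}(\lambda)$ is the Laplace distribution with scale $\lambda$. The letters $c,C$ denote positive universal constants that may change from line to line. The notation $\tilde O$ hides powers of $\ln(dT)$.

## 3 Algorithms and Analysis

Our algorithm freezes the exponential weights for a block of rounds and updates them once per block, with Laplace noise. Long blocks need little noise in total. However, stale weights cost an amount quadratic in the sum of the gains over the block.

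We recover this amount inside the block by leaning toward the directions that have done well so far. We call this *steering*. Only the steering needs fresh data, and we give two ways to make it private.

### 3.1 Exploring along a random frame

Abernethy, Hazan, and Rakhlin (2008) explore along the axes of an ellipsoid such as (2.2). Theorem 2.1 implies that randomly rotated axes can be made almost $\sqrt d$ times longer. It also implies that noise added along these axes largely cancels.

**Lemma 3.1.** *There is $L\ge1$, depending only on $d$ and polylogarithmic in it, with the following property. For every $\theta$, writing $\mu=\mu(\theta)$ and $\Sigma=\Sigma(\theta)$, there is a basis $v_1,\dots,v_d$ such that:*

- *(a) $\mu\pm v_i\in\mathcal K$ for all $i$;*
- *(b) $\Sigma=\frac{L^2}{d}\sum_iv_iv_i^\top$;*
- *(c) $\mathbb E\|\sum_iN_iv_i\|_{\mathcal K-\mu}\le M\sqrt d$ whenever the $N_i$ are independent, symmetric and bounded by $M$.*

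*Proof.* We first transfer Theorem 2.1 to $p=p_\theta$. Let $x^*$ maximize $\langle\theta,\cdot\rangle$ on $\mathcal K$, and let $\Delta(x)=\langle\theta,x^*-x\rangle\ge0$. The substitution $x\mapsto(x+x^*)/2$ shows that $\mathbb E_pe^{\Delta/2}\le2^d$. Hence $\mathbb E_p\Delta^2\le Cd^2$.

For an integer $k\ge1$, consider the convex body

$$\mathcal L=\{(x,y)\in\mathcal K\times\mathbb R^k:\ |y|\le1-\Delta(x)/k\}.$$

The $x$-marginal $q$ of its uniform distribution is proportional to $(1-\Delta/k)_+^k$. This function lies between $e^{-\Delta}(1-\Delta^2/k)$ and $e^{-\Delta}$. Taking $k$ to be a large constant multiple of $d^2$ therefore gives $q\le2p$, and makes $\|p-q\|_1$ smaller than any prescribed constant.

Let $f$ be affine with mean $0$ and variance $1$ under $p$. Log-concavity gives $\mathbb E_pf^4\le C$. By Cauchy–Schwarz, we may choose the constant above so that $|\mathbb E_qf|\le\frac14$ and $|\mathbb E_qf^2-1|\le\frac14$ for all such $f$. The mean and covariance of $q$ then satisfy

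$$\Sigma\preceq2\Sigma_q,\qquad|\Sigma^{-1/2}(\mu_q-\mu)|\le\tfrac14 .$$

By (2.2), $2\mu-\mu_q\in\mathcal K$. Convexity then gives $\frac12(\mathcal K-\mu_q)\subseteq\mathcal K-\mu$.

Now apply Theorem 2.1 to $\mathcal L$ and project onto the $x$ coordinates. The projection of $\mathcal L$ lies in $\mathcal K$, and the Gaussian expectation of a convex function increases with the covariance. We obtain

$$\mathbb E\|\Sigma^{1/2}\gamma\|_{\mathcal K-\mu}\le\Lambda:=C\ln^{c_0}(2(d+k)).\tag{3.1}$$

By (2.2), the function $z\mapsto\|\Sigma^{1/2}z\|_{\mathcal K-\mu}$ is 1-Lipschitz. By (3.1), its mean on the sphere of radius $\sqrt d$ is at most $2\Lambda$. Let $U$ be a uniformly random orthogonal matrix and let $L=2\Lambda+C\sqrt{\ln(2d)}$. By concentration on the sphere and a union bound, with probability at least $\frac12$ the function is at most $L$ at all $2d$ points $\pm\sqrt d\,Ue_i$. For such $U$, the vectors

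$$v_i=\frac{\sqrt d}{L}\,\Sigma^{1/2}Ue_i$$

satisfy (a) and (b).

For (c), let $s_i$ be independent uniform signs. The map $c\mapsto\mathbb E\|\sum_is_ic_iv_i\|_{\mathcal K-\mu}$ is convex and even in each coordinate, so it is nondecreasing in each $|c_i|$. Conditioning on the $|N_i|$ and then using Jensen's inequality,

$$\mathbb E\Big\|\sum_iN_iv_i\Big\|_{\mathcal K-\mu}\le M\,\mathbb E\Big\|\sum_is_iv_i\Big\|_{\mathcal K-\mu}\le M\sqrt{\tfrac\pi2}\;\mathbb E\Big\|\sum_i\gamma_iv_i\Big\|_{\mathcal K-\mu}.$$

By (b) and (3.1), the last expectation is at most $\sqrt d\,\Lambda/L\le\sqrt d/2$. ∎

We call such a basis a *frame*. It can be found by redrawing $U$ until (a) holds.

### 3.2 *Steer*: Cancelling the cost of rare updates

Define the link function

$$\chi(x)=\int_0^x\min\{1,(2-4|y|)_+\}\,dy .$$

It equals $x$ on $[-\frac14,\frac14]$. Also $|\chi|\le\frac38$, $|\chi'|\le1$, and $\chi'$ is 4-Lipschitz.

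> **Algorithm 1: *Steer*,** with an integer $n$ and a rate $\kappa>0$.
>
> Set $\theta=0$ and $\eta=\kappa/(8L^2d)$. For each block:
>
> 1. Let $\mu=\mu(\theta)$, draw a frame $v_1,\dots,v_d$, and set $S=\tilde S=0\in\mathbb R^d$.
> 2. In each round $t$ of the block:
>    - Draw a direction $i\in\{1,\dots,d\}$ uniformly. Toss a fair coin to make this a *probe* round or a *steering* round.
>    - Draw a sign $s\in\{\pm1\}$, with mean $0$ in a probe round and mean $\chi(\kappa\tilde S_i)$ in a steering round.
>    - Play $I_t$, drawn from a distribution on $\mathcal A$ that has mean $\mu+sv_i$ and depends only on that point.
>    - In a probe round, add $s\,g_t(I_t)$ to $S_i$. In a steering round, discard the gain.
>    - Update the proxy $\tilde S$ by one of the two rules below.
>    - End the block if some direction has now been drawn $n$ times in it, or if $t=T$.
> 3. Let $Y=S+Z$, with independent $Z_i\sim\mathrm{Lap}(2/\epsilon)$.
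> 4. Define $\tilde G$ by $\langle\tilde G,v_i\rangle=2dY_i$ for all $i$, and add $\eta\tilde G$ to $\theta$.

The two rules for the proxy are as follows.

***Steer-Tree*** uses the binary counter of Dwork et al. (2010) and Chan, Shi, and Song (2010). Number the rounds from the start of the block. When a dyadic interval of rounds ends, record for each $i$ the increment of $S_i$ over that interval plus independent $\mathrm{Lap}(2H/\epsilon)$ noise. The elapsed rounds split into at most $H$ dyadic intervals, and $\tilde S_i$ is the sum of their records.

***Steer-Sample*** updates $\tilde S$ in the same way as $S$, with one exception. Each increment independently receives additional $\mathrm{Lap}(4/\epsilon)$ noise with probability $T^{-2}$. In a typical run, $\tilde S=S$ throughout.

**Theorem 3.2** (Regret of *Steer*). *Let $M=6H^3/\epsilon$. Suppose $d\le T$, $n\ge H$ and $\kappa(n+M)\le\frac14$. Then*

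$$\mathcal R\le\frac{8L^2d^2\ln T}{\kappa}+\frac{\kappa T}2+\frac{48\kappa(T+nd)}{n\epsilon^2}+\frac{\kappa TM}{2\sqrt d}+5 .$$

*For Steer-Sample, the fourth term can be omitted.*

*Proof.* Fix an adversary and an action $u$.

*Step 1: bounded noise.* We analyse a modified run. In it, the rare noise of *Steer-Sample* is never added, and every other Laplace variable is conditioned to be at most $3H$ times its scale in absolute value.

A run uses at most $3dT$ of these other variables, and $e^{-3H}\le1/(3T^3)$. So the true and modified runs can be coupled to agree with probability at least $1-2/T$. Their expected regrets differ by at most $4$.

In the modified run all noise variables are independent and symmetric. With $N=\tilde S-S$, we always have

$$|S_i|\le n,\qquad|N_i|\le M,\qquad|Z_i|\le M .$$

In particular $\chi(\kappa\tilde S_i)=\kappa\tilde S_i$. For *Steer-Sample*, $N=0$. By induction over the blocks, $\theta$ stays in a bounded set, so all expectations below are finite.

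*Step 2: the exponential weights.* Index the blocks by $b=1,\dots,B$. Let $\mu_b,\Sigma_b,\tilde G_b$ be the quantities of block $b$, and let $S^b,Z^b,Y^b$ be the vectors at its end. Lemma 3.1(b) gives

$$\eta\,\tilde G_b^\top\Sigma_b\tilde G_b=4\eta L^2d\,|Y^b|^2=\frac\kappa2|Y^b|^2 .$$

Hence $\eta^2\tilde G_b^\top\Sigma_b\tilde G_b\le\kappa^2(n+M)^2/16\le\frac14$. Summing (2.1) over the blocks and using (2.3),

$$\sum_b\langle\tilde G_b,u'-\mu_b\rangle\le\frac{d\ln T}\eta+\frac\kappa2\sum_b|Y^b|^2 .$$

Let $X_t$ be the increment of the vector $S$ in round $t$, and let $b(t)$ be the block containing $t$. Condition on everything drawn before the direction of round $t$. This fixes $g_t$, $b(t)$ and the frame. Since probe signs are uniform,

$$\mathbb E[X_{t,i}\mid\text{past}]=\frac{\langle\nabla g_t,v_i\rangle}{2d}.\tag{3.2}$$

So the contribution of round $t$ to $\tilde G_{b(t)}$ has conditional mean $\nabla g_t$. The noise $Z^b$ is fresh and centred, with $\mathbb E|Z^b|^2\le8d/\epsilon^2$. Also $g_t(u)-g_t(u')\le1/T$. Taking expectations,

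$$\mathbb E\sum_t\big(g_t(u)-g_t(\mu_{b(t)})\big)\le1+\frac{d\ln T}\eta+\frac\kappa2\,\mathbb E\sum_b|S^b|^2+\frac{4\kappa d}{\epsilon^2}\,\mathbb EB .\tag{3.3}$$

*Step 3: the gain from steering.* Let $S$ and $N$ denote their values just before round $t$. By (3.2),

$$\begin{aligned}\mathbb E[g_t(I_t)\mid\text{past}]-g_t(\mu_{b(t)})&=\frac\kappa{2d}\sum_i(S_i+N_i)\langle\nabla g_t,v_i\rangle\\&=\kappa\,\mathbb E[\langle S,X_t\rangle\mid\text{past}]+\frac\kappa{2d}\Big\langle\nabla g_t,\sum_iN_iv_i\Big\rangle .\end{aligned}$$

Over block $b$ we have $2\sum_t\langle S,X_t\rangle=|S^b|^2-\sum_t|X_t|^2$, and $|X_t|\le1$.

The adversary may correlate $g_t$ with $N$, so the last term need not be centred. However, $g_t$ takes values in $[0,1]$ on $\mathcal K$, which implies $|\langle\nabla g_t,z\rangle|\le\|z\|_{\mathcal K-\mu_{b(t)}}$ for every $z$. The counter noise of a block is independent of its frame and of the block boundaries. By Lemma 3.1(c), the expected absolute value of the last term is at most $\kappa M/(2\sqrt d)$. Therefore

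$$\mathbb E\sum_t\big(g_t(I_t)-g_t(\mu_{b(t)})\big)\ge\frac\kappa2\,\mathbb E\sum_b|S^b|^2-\frac{\kappa T}2-\frac{\kappa TM}{2\sqrt d}.\tag{3.4}$$

When we subtract (3.4) from (3.3), the terms in $|S^b|^2$ cancel.

*Step 4: the number of blocks.* Let the direction draws continue past round $T$. The block lengths are then i.i.d. and at most $nd$. The probability that some direction appears $n$ times in $\lfloor nd/6\rfloor$ draws is at most $d(e/6)^n\le d2^{-H}\le\frac12$. So the mean length is at least $nd/12$. Wald's identity gives $\mathbb EB\le12(T+nd)/(nd)$, which completes the proof. ∎

The triangle inequality in place of Lemma 3.1(c) would lose a factor $\sqrt d$ in the fourth term, and would lead to regret $d\sqrt{T/\epsilon}$. Measuring privacy noise against a convex body goes back to Nikolov, Talwar, and Zhang (2013). Kairouz et al. (2021) use counter noise against adaptive adversaries with full information.

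### 3.3 *Steer-Tree*: Privacy through a noisy counter

**Theorem 3.3** (Privacy of *Steer-Tree*). *Steer-Tree is $\epsilon$-differentially private for all $n$ and $\kappa$.*

*Proof.* Let the *transcript* consist of all frames, directions, coins, signs, actions, vectors $Y$ and counter records. It determines the block boundaries and every value of $\theta$. We bound the ratio of its densities under two neighbouring adversaries.

Fix a transcript. It fixes the actions, so the two adversaries give the same observed gain in all rounds but one. If that round is a steering round, the gain is unused and the densities are equal. Otherwise, one increment of one $S_i$ in one block changes by at most $1$.

Factor the density into the conditional densities of the successive entries. Only the factors for the vectors $Y$ and the counter records involve the gains. One coordinate of one $Y$ is affected, and its density changes by a factor of at most $e^{\epsilon/2}$. At most $H$ records are affected, each by a factor of at most $e^{\epsilon/(2H)}$. The total ratio is at most $e^\epsilon$. ∎

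**Corollary 3.4.** *For every action set, Steer-Tree can be tuned so that*

$$\mathcal R=\tilde O\big(d\sqrt T+d^{3/4}\sqrt{T/\epsilon}+d^{5/2}/\epsilon\big).$$

*Proof.* We may assume $T\ge d^2$, since otherwise $\mathcal R\le T\le d\sqrt T$. Let $Q=1+1/(\epsilon\sqrt d)$, and take

$$n=\lceil\sqrt d/\epsilon\rceil+H,\qquad\kappa=\min\Big\{\frac1{4(n+M)},\frac d{\sqrt{TQ}}\Big\}.$$

Since $\kappa\le\epsilon$, we have $\kappa d/\epsilon^2\le d^2/\kappa$. Also $1/(n\epsilon^2)\le Q$. Theorem 3.2 therefore gives

$$\mathcal R=\tilde O\big(d^2/\kappa+\kappa TQ\big)=\tilde O\big(d\sqrt{TQ}+d^{5/2}/\epsilon\big).\qquad∎$$

### 3.4 *Steer-Sample*: Privacy from the randomness of the actions

Tossou and Dimitrakakis (2017) observed that drawing actions at random already hides the gains to some degree. In *Steer-Sample*, one gain shifts the bias of at most $n$ signs in its block, each by at most $\kappa$. The resulting privacy loss is typically of order $\kappa\sqrt n$, but on unlikely outputs it can be of order $\kappa n$.

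The rare noise removes this worst case. If an output is very sensitive to one gain, then it is much more likely under a large perturbation of that gain. The perturbed runs then account for most of its probability, even though they are rare.

**Lemma 3.5.** *Let $f:\mathbb R\to(0,1]$ be continuously differentiable, and suppose that for all $z,y$,*

$$\ln f(z+y)\ge\ln f(z)+y\,(\ln f)'(z)-\frac{\epsilon^2y^2}{128H}.$$

*Let $\bar f(z)=\mathbb Ef(z+X)$ with $X\sim\mathrm{Lap}(4/\epsilon)$, and let $\beta=T^{-2}$. Then $\ln\big((1-\beta)f+\beta\bar f\big)$ is $(\epsilon/2)$-Lipschitz.*

*Proof.* Put $\epsilon_0=\epsilon/4$. Differentiating the Laplace density gives $|\bar f'|\le\epsilon_0\bar f$. Fix $z$ and write $|(\ln f)'(z)|=2\epsilon_0x$. If $x\le1$, both components of the mixture have logarithmic derivative at most $2\epsilon_0$ in absolute value at $z$, and so does the mixture.

Suppose $x>1$. For $0\le y\le4H/\epsilon_0$,

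$$2\epsilon_0xy-\epsilon_0y-\frac{\epsilon_0^2y^2}{8H}\ge\frac{\epsilon_0xy}2 .$$

Integrate on the side of $z$ given by the sign of $f'(z)$:

$$\bar f(z)\ge f(z)\,\frac{\epsilon_0}2\int_0^{4H/\epsilon_0}e^{\epsilon_0xy/2}\,dy=f(z)\,\frac{e^{2Hx}-1}{x}.$$

We have $e^{2Hx}-1\ge\frac12e^{2H}x^2\ge2T^2x^2$. Hence $\beta\bar f(z)\ge2xf(z)$, that is, $|f'(z)|\le\epsilon_0\beta\bar f(z)$. The derivative of the mixture is therefore at most $2\epsilon_0\beta\bar f(z)$ in absolute value, and this is at most $2\epsilon_0$ times the mixture. ∎

**Theorem 3.6** (Privacy of *Steer-Sample*). *If $\kappa\le\epsilon/(24\sqrt{nH})$, then Steer-Sample is $\epsilon$-differentially private.*

*Proof.* Use the transcript of Theorem 3.3, which now has no counter records. As before, the neighbouring adversaries change one increment $z$ of one $S_i$ by at most $1$, and the density of $Y_i$ changes by a factor of at most $e^{\epsilon/2}$.

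The only other affected factor is the probability of the steering signs in direction $i$ in that block, averaged over the rare noise. Fix the rare noise on all other increments. Without noise on $z$, this probability is a constant in $(0,1]$ times

$$f(z)=\prod_k\frac{1+s_k\,\chi(\kappa(z+c_k))}2 .$$

Here $k$ ranges over at most $n$ later steering rounds, and the $s_k$ and $c_k$ do not depend on $z$. The bounds on $\chi$ give, almost everywhere,

$$\big(\ln(1\pm\chi)\big)''\ge-4\cdot\tfrac85-\big(\tfrac85\big)^2\ge-9 .$$

So $(\ln f)'$ is Lipschitz and $(\ln f)''\ge-9n\kappa^2\ge-\epsilon^2/(64H)$ almost everywhere. Lemma 3.5 applies. After averaging over the noise on $z$, the factor changes by at most $e^{\epsilon/2}$. Averaging over the remaining rare noise preserves this bound. ∎

**Corollary 3.7.** *For every action set, Steer-Sample can be tuned to be $\epsilon$-differentially private with*

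$$\mathcal R=\tilde O\big(d\sqrt T+d^{3/2}T^{1/4}/\epsilon\big).$$

*Proof.* Again assume $T\ge d^2$. Take

$$n=\lceil\sqrt T/d\rceil+H,\qquad\kappa=\min\Big\{\frac1{4(n+M)},\frac\epsilon{24\sqrt{nH}}\Big\}.$$

Theorem 3.6 gives privacy. In Theorem 3.2 we have

$$\frac{d^2}\kappa=\tilde O\Big(d\sqrt T+\frac{d^2}\epsilon+\frac{d^{3/2}T^{1/4}}\epsilon\Big),$$

and $d^2\le d^{3/2}T^{1/4}$. The other terms satisfy

$$\kappa T\le\frac Tn\le d\sqrt T,\qquad\frac{\kappa T}{n\epsilon^2}\le\frac{T}{\epsilon n^{3/2}}\le\frac{d^{3/2}T^{1/4}}\epsilon,\qquad\frac{\kappa d}{\epsilon^2}\le\frac{d^2}\kappa .\qquad∎$$

## 4 Lower Bound

**Theorem 4.1.** *Suppose $\mathcal A$ contains $\{\pm d^{-1/2}\}^d$ and lies in the Euclidean unit ball. Let $\delta\le\epsilon^2$. Every $(\epsilon,\delta)$-differentially private algorithm on $\mathcal A$ has*

$$\mathcal R\ge c\min\{T,\Psi(d,T,\epsilon)\}.$$

The adversary has two parts. The first is a random signal, redrawn in each block. To have small regret, the agent must follow this signal within the block. Privacy allows that only if the agent's actions also fluctuate for reasons unrelated to the signal. The second part reacts to these fluctuations and turns them into regret.

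**The random signal.** Fix an integer $1\le B\le\sqrt T$ and an amplitude $0<a\le\frac1{24}$. Split the first $B\tau$ rounds into $B$ blocks of length $\tau=\lfloor T/B\rfloor$, so that $\tau\ge B$. The remaining rounds have constant gains.

Let $\Pi$ be the projection onto the ball of radius $12\sqrt d$. For independent standard Gaussian vectors $\zeta_1,\dots,\zeta_B$, set

$$\phi_b=\frac a{\sqrt d}\,\Pi(\zeta_b).$$

Then $\mathbb E\phi_b=0$ and $|\phi_b|\le\frac12$. Gaussian concentration and Cauchy–Schwarz give

$$\mathbb P(|\zeta_b|>12\sqrt d)\le e^{-60d},\qquad\mathbb E|\Pi(\zeta_b)-\zeta_b|^2\le10^{-12}.\tag{4.1}$$

Independently, draw offsets $\xi_t$ with density $\rho(x)=\cos^2(\pi x/2)$ on $[-1,1]$. The score $\psi=-\rho'/\rho$ satisfies

$$\mathbb E\psi(\xi_t)=0,\qquad\mathbb E|\psi(\xi_t)|=2,\qquad\mathbb E\psi(\xi_t)^2=\pi^2 .$$

In round $t$ of block $b$, the gain is

$$g_t(x)=\frac12+\frac18\big(\xi_t+\langle\phi_b+w_t,x\rangle\big).$$

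**The adaptive term.** Let $m_t=\mathbb E[I_t\mid I_{1:t-1}]$, where the expectation is over the algorithm and all the $\zeta$'s and $\xi$'s. Let $P_b$ be the sum of the $w_t$ over the rounds before block $b$. With $\lambda=a\sqrt B/8$, define

$$r_b=-\frac{P_b}{\lambda\tau},\qquad D_t=m_t-r_b,\qquad w_t=-\frac{\lambda D_t}{\max\{1,\lambda|D_t|\}} .$$

The law of $I_{1:t}$ involves only $w_1,\dots,w_{t-1}$. So this inductively defines $w_t$ as a fixed function of $I_{1:t-1}$. Since $|w_t|\le1$, the gains lie in $[0,1]$, and every value of $(\zeta,\xi)$ specifies an adversary in the sense of Section 2.1.

**What the actions reveal.** The next lemma is a fingerprinting argument (Bun, Ullman, and Vadhan 2014), in the score form of Cai, Wang, and Zhang (2023). The agent can align its actions with its estimate of the signal, and a direct argument loses a factor $\sqrt d$ for this reason. We avoid the loss by giving the estimator a noisy copy of the signal that the agent never sees.

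**Lemma 4.2.** *Let $\mathcal F$ be generated by the actions up to the end of block $b$, and let $\hat\phi_b=\mathbb E[\phi_b\mid\mathcal F]$. If*

$$a\min\big\{\sqrt\tau,\ \epsilon\tau/\sqrt d\big\}\le d/40^3,\tag{4.2}$$

*then $\mathbb E|\hat\phi_b|^2\le(a/8)^2$.*

*Proof.* Write $\zeta=\zeta_b$ and $\sigma=40$. Let $\gamma$ be a standard Gaussian vector independent of the whole game, and set

$$W=\zeta+\sigma\gamma,\qquad\hat\gamma=\mathbb E[\gamma\mid\mathcal F,W],\qquad\hat\zeta=\mathbb E[\zeta\mid\mathcal F,W]=W-\sigma\hat\gamma .$$

Given $W$, the vector $\zeta$ is Gaussian with mean $\bar\zeta=W/(1+\sigma^2)$ and covariance $\frac{\sigma^2}{1+\sigma^2}$ times the identity. Since $\zeta-\bar\zeta$ is orthogonal to all functions of $W$,

$$\mathbb E|\hat\zeta|^2=\mathbb E\langle\zeta,\hat\zeta\rangle=\frac d{1+\sigma^2}-\sigma\,\mathbb E\langle\zeta-\bar\zeta,\hat\gamma\rangle .\tag{4.3}$$

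For $t$ in block $b$, put $z_t=\xi_t+\langle\phi_b,I_t\rangle$. Together with the actions, $z_t$ determines the observed gain. Given $\zeta$, the density of the history through block $b$ is

$$\prod_{t\in b}\rho\big(z_t-\langle\phi_b,I_t\rangle\big)$$

times factors that do not involve $\zeta$. For a fixed history this product is bounded and Lipschitz in $\zeta$, and its gradient vanishes wherever the product does. Its logarithmic gradient is

$$V=\frac a{\sqrt d}\,J\sum_{t\in b}\psi(\xi_t)I_t ,$$

where $J$ is the Jacobian of $\Pi$ at $\zeta$. The matrix $J$ is symmetric, has norm at most $1$, and is the identity when $|\zeta|<12\sqrt d$. The terms $\psi(\xi_t)I_t$ are martingale differences, so $\mathbb E|V|^2\le\pi^2a^2\tau/d$.

For fixed $W$ and a fixed history, $\hat\gamma$ does not depend on $\zeta$. Gaussian integration by parts in $\zeta$ therefore gives

$$\mathbb E\langle\zeta-\bar\zeta,\hat\gamma\rangle=\frac{\sigma^2}{1+\sigma^2}\,\mathbb E\langle V,\hat\gamma\rangle .\tag{4.4}$$

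Fubini's theorem applies because $V$, $\zeta-\bar\zeta$ and $\hat\gamma$ are square integrable. Since $\mathbb E|\hat\gamma|^2\le d$, Cauchy–Schwarz gives

$$|\mathbb E\langle V,\hat\gamma\rangle|\le\pi a\sqrt\tau .\tag{4.5}$$

Privacy gives a second bound. Let $A_t=\langle JI_t,\hat\gamma\rangle$. We have

$$\langle I_t,\hat\gamma\rangle=\mathbb E[\langle I_t,\gamma\rangle\mid\mathcal F,W],$$

and $\gamma$ is independent of $I_t$, with $|I_t|\le1$. Jensen's inequality gives $\mathbb E\langle I_t,\hat\gamma\rangle^4\le3$. By (4.1), the event $|\zeta|\ge12\sqrt d$ contributes at most $(\mathbb E|\gamma|^8)^{1/2}e^{-30d}\le1$ to $\mathbb EA_t^4$. Hence $\mathbb EA_t^4\le4$.

Let $A'_t=A_t\mathbf 1\{|A_t|\le1/\epsilon\}$. Then $\mathbb E(A_t-A_t')^2\le4\epsilon^2$, so

$$|\mathbb E\,\psi(\xi_t)(A_t-A'_t)|\le2\pi\epsilon .$$

Now condition on $\gamma$, all the $\zeta$'s, and all offsets except $\xi_t$. Then $A_t'$ is a fixed function of the action sequence, bounded by $1/\epsilon$. Any two values $x,x'$ of $\xi_t$ give neighbouring adversaries. Applying Definition 2.1 to the positive and negative parts of $A_t'$ yields

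$$\big|\mathbb E[A_t'\mid\xi_t=x]-\mathbb E[A_t'\mid\xi_t=x']\big|\le(e^\epsilon-1)\,\mathbb E\big[|A_t'|\mid\xi_t=x'\big]+\frac{2\delta}\epsilon .$$

Average over $x'$, use $\mathbb E\psi=0$ and $\mathbb E|\psi|=2$, and remove the conditioning. Since $\mathbb E|A_t'|\le\sqrt2$ and $\delta\le\epsilon^2$, we get

$$|\mathbb E\,\psi(\xi_t)A_t'|\le2(2\sqrt2+2)\epsilon .$$

Together, the two bounds give $|\mathbb E\,\psi(\xi_t)A_t|\le16\epsilon$. Summing over the block,

$$|\mathbb E\langle V,\hat\gamma\rangle|\le16\,a\epsilon\tau/\sqrt d .\tag{4.6}$$

Combining (4.2)–(4.6),

$$\mathbb E|\hat\zeta|^2\le\frac d{40^2}+40\cdot\frac{16d}{40^3}=\frac{17d}{1600}.$$

By Jensen's inequality, the same bound holds for $\mathbb E[\zeta\mid\mathcal F]$. Finally, (4.1) gives

$$\big(\mathbb E|\hat\phi_b|^2\big)^{1/2}\le a\big(\sqrt{17}/40+10^{-6}\big)\le a/8 .\qquad∎$$

*Proof of Theorem 4.1.* Assume (4.2). Let $u=\operatorname{sign}(\sum_b\zeta_b)/\sqrt d\in\mathcal A$, with the sign taken coordinatewise. Once $(\zeta,\xi)$ is fixed, both the adversary and $u$ are fixed. Averaging over $(\zeta,\xi)$ therefore gives

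$$8\mathcal R\ge\tau\,\mathbb E\sum_b\langle\phi_b,u\rangle-\mathbb E\sum_b\sum_{t\in b}\langle\phi_b,I_t\rangle+\mathbb E\sum_t\langle w_t,u-m_t\rangle .\tag{4.7}$$

We bound the three terms in turn. Write $e_t=\min\{|D_t|,\lambda|D_t|^2\}$.

*First term.* The errors $\Pi(\zeta_b)-\zeta_b$ are independent and centred. By (4.1),

$$\tau\,\mathbb E\sum_b\langle\phi_b,u\rangle\ge a\tau\sqrt B\,\big(\sqrt{2/\pi}-10^{-6}\big)\ge\tfrac34a\tau\sqrt B .$$

*Second term.* The vector $r_b$ is independent of $\phi_b$, and $\mathbb E\phi_b=0$. Thus

$$\mathbb E\sum_{t\in b}\langle\phi_b,I_t\rangle=\mathbb E\Big\langle\hat\phi_b,\sum_{t\in b}(I_t-m_t)\Big\rangle+\mathbb E\sum_{t\in b}\langle\hat\phi_b,D_t\rangle .$$

The terms $I_t-m_t$ are martingale differences with second moment at most $1$. By Lemma 4.2, the first expectation is at most $a\sqrt\tau/8$. For the second, we use

$$|\hat\phi_b||D_t|\le\frac{e_t}2+\frac{|\hat\phi_b|^2}{2\lambda}.$$

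This follows from $|\hat\phi_b|\le\frac12$ when $\lambda|D_t|\ge1$, and from the AM–GM inequality otherwise. Summing over blocks and using $B\le\tau$,

$$\mathbb E\sum_b\sum_{t\in b}\langle\phi_b,I_t\rangle\le\Big(\frac18+\frac1{16}\Big)a\tau\sqrt B+\frac12\,\mathbb E\sum_te_t .$$

*Third term.* We use a telescoping identity of the kind that gives a market maker's profit from price fluctuations (Chakraborty and Kearns 2011). The definition of $w_t$ gives $-\langle w_t,D_t\rangle=e_t$ and $|w_t|^2\le\lambda e_t$. Hence $|P_{b+1}-P_b|^2\le\lambda\tau\sum_{t\in b}e_t$, and

$$-\sum_{t\in b}\langle w_t,m_t\rangle=\sum_{t\in b}e_t+\frac{\langle P_b,P_{b+1}-P_b\rangle}{\lambda\tau}\ge\frac12\sum_{t\in b}e_t+\frac{|P_{b+1}|^2-|P_b|^2}{2\lambda\tau}.$$

Sum over $b$ and add $\langle P_{B+1},u\rangle\ge-|P_{B+1}|$. Since $x^2/(2\lambda\tau)-x\ge-\lambda\tau/2$ for all $x$,

$$\sum_t\langle w_t,u-m_t\rangle\ge\frac12\sum_te_t-\frac1{16}a\tau\sqrt B .$$

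The terms in $e_t$ cancel in (4.7), and we conclude that

$$\mathcal R\ge a\tau\sqrt B/16 .\tag{4.8}$$

*Choice of parameters.* First take $B=1$ and $a=\min\{1/24,\ d/(40^3\sqrt T)\}$. Then (4.2) holds, and (4.8) gives $\mathcal R\ge c\min\{T,d\sqrt T\}$.

Next take

$$B=\Big\lfloor\min\big\{\sqrt T,\ \max\{1,\epsilon T/d^{3/2}\}\big\}\Big\rfloor,\qquad a=\min\Big\{\frac1{24},\frac{d^{3/2}}{40^3\epsilon\tau}\Big\}.$$

Again (4.2) holds. Since $\tau\ge T/(2B)$, (4.8) gives

$$\mathcal R\ge c\min\big\{T/\sqrt B,\ d^{3/2}\sqrt B/\epsilon\big\}.$$

If $\epsilon T\le d^{3/2}$, then $B=1$ and the minimum is $T$. Otherwise $B\le\epsilon T/d^{3/2}$, so the second entry is the smaller one. It is at least $c\min\{d^{3/2}T^{1/4}/\epsilon,\ d^{3/4}\sqrt{T/\epsilon}\}$. Taking the better of the two parameter choices proves the theorem. ∎

**Corollary 4.3** (Minimax regret). *Let $\epsilon T\ge d^{7/2}$ and $0\le\delta\le\epsilon^2$. Taking the supremum over action sets in $\mathbb R^d$ and the infimum over $(\epsilon,\delta)$-differentially private algorithms,*

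$$\sup_{\mathcal A}\ \inf_{\text{algorithms}}\ \mathcal R=\tilde\Theta\big(\Psi(d,T,\epsilon)\big).$$

*Proof.* The assumption gives $d^{5/2}/\epsilon\le d^{3/4}\sqrt{T/\epsilon}$ and $\Psi\le2T$. Apply the better of Corollaries 3.4 and 3.7, and Theorem 4.1. ∎

**Discussion.** For $d=1$, Theorem 4.1 covers the two-armed bandit, and it extends to more arms by duplicating one of them. So for any fixed number of arms, and $\epsilon T$ at least a constant, the adaptive rate is

$$\tilde\Theta\big(\sqrt T+\min\{T^{1/4}/\epsilon,\ \sqrt{T/\epsilon}\}\big).$$

In particular, sublinear regret against adaptive adversaries is possible far below the level $\epsilon=T^{-1/2}$, at which adding noise to every gain stops working.

## 5 Conclusion

We have found the minimax pseudo-regret of private linear bandits against adaptive adversaries, up to logarithmic factors, jointly in the dimension, the horizon and the privacy level.

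Several questions remain. Our bounds need not match when $d^{3/2}<\epsilon T<d^{7/2}$. The lower bound also holds for the expected regret against the best action in hindsight, but against adaptive adversaries we have proved the upper bound only for pseudo-regret. The rate is optimal for the ball and the cube, while sets with few vertices may allow a better dependence on $d$. Finally, we have assumed exact means and covariances for $p_\theta$, and have not analysed an implementation based on sampling.
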